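# The price of logical coherence in Bayesian simultaneous three-way hypothesis tests

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under error-wise constant losses, Bayes three-way tests of several hypotheses can contradict each other. This paper determines how much risk must be added to remove the contradictions. First, the exact worst-case ratio between the risk of the best logically coherent test and the Bayes risk is obtained. The optimal guarantee is achieved by a test based on posterior draws. For symmetric losses the ratio is below 2, whatever the model and the number of hypotheses, and tends to $1.4776\ldots$ as the cost of remaining undecided vanishes. Second, the same ratio is shown to be unavoidable in pairwise comparisons and in clustering. In multi-label classification, its limiting value is reached exactly when the constraints allow arbitrarily large minimal contradictions.

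## 1. Introduction

A three-way decision adds the option of suspending judgment to those of affirming and denying (Yao, 2010). In statistics, this option leads to agnostic tests (Kaiser, 1960; Esteves et al., 2016). Let $\theta\in\Theta$ be a parameter, $x\in\mathcal X$ the data, and $\sigma(\Theta)$ a $\sigma$-field of hypotheses. A simultaneous test, $\varphi$, assigns to each $H\in\sigma(\Theta)$ a decision $\varphi_H(x)\in\{0,\frac12,1\}$. These values stand for accepting $H$, remaining undecided, and rejecting $H$. Unless stated otherwise, $x$ is fixed and omitted, and $P$ denotes the posterior distribution.

The usual way of evaluating these decisions is the following.

**Definition 1.1 (Error-wise constant loss).** A *table*, $\lambda$, consists of the losses below, where $0<\lambda_{BP}<\lambda_{NP}/2$ and $0<\lambda_{BN}<\lambda_{PN}/2$.

| | $\theta\in H$ | $\theta\notin H$ |
|---|---|---|
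| accept | $0$ | $\lambda_{PN}$ |
| undecided | $\lambda_{BP}$ | $\lambda_{BN}$ |
| reject | $\lambda_{NP}$ | $0$ |

An error-wise constant (EC) loss assigns a table to each hypothesis. If $P(H)=q$, the posterior risks of the three decisions are
$$\ell^\lambda(0,q)=\lambda_{PN}(1-q),\qquad \ell^\lambda(\tfrac12,q)=\lambda_{BP}q+\lambda_{BN}(1-q),\qquad \ell^\lambda(1,q)=\lambda_{NP}q .$$
Their minimum, $\rho^\lambda_*(q)$, is the Bayes risk. Write $r_H(\varphi)$ for the posterior risk of $\varphi$ on $H$, and $r_H^*$ for the Bayes risk of $H$.

**Example 1.2 (Symmetric loss).** In the symmetric loss of level $\alpha\in(0,\frac12)$, each error costs $1$ and remaining undecided costs $\alpha$ (Chow, 1970). Then $\rho_*(q)=\min(q,1-q,\alpha)$. A Bayes test rejects $H$ if $P(H)<\alpha$, accepts $H$ if $P(H)>1-\alpha$, and is otherwise undecided.

If $P$ is uniform on more than $1/\alpha$ points, this test rejects every single value of $\theta$ and yet accepts $\Theta$. This is the lottery paradox (Kyburg, 1961). Building on work such as Gabriel (1969) and Izbicki and Esteves (2015), Esteves et al. (2016) exclude such conclusions through four requirements.

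**Definition 1.3 (Logical coherence).** A simultaneous test is coherent if it satisfies:

1. (Propriety) $\varphi_\Theta=0$.
2. (Monotonicity) $\varphi_{H_2}\le\varphi_{H_1}$ whenever $H_1\subseteq H_2$.
3. (Intersection consonance) $\varphi_{H_1\cap H_2}=0$ whenever $\varphi_{H_1}=\varphi_{H_2}=0$.
4. (Invertibility) $\varphi_{H^c}=1-\varphi_H$.

Reimann et al. (2022) prove that, if $|\Theta|\ge3$, every EC loss has an incoherent Bayes test for some posterior. They recover coherence by moving to a loss that depends on the posterior itself. They also ask whether the difficulty appears in classification and clustering. The same tension is studied in epistemology, where some accounts keep deductive closure (Lin and Kelly, 2012; Leitgeb, 2014) and others give it up in favor of accuracy (Easwaran, 2016).

The impossibility result does not tell a statistician who has an EC loss how much is lost by insisting on coherence. Adding the losses of the individual tests, as in Lehmann (1957), makes this question precise.

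**Definition 1.4 (Price of coherence).** A *problem* consists of a posterior, a finite family of hypotheses, $\mathcal H$, and an EC loss. Its *price* is the smallest $c\ge1$ such that, for all weights $w_H\ge0$, some coherent test satisfies
$$\sum_{H\in\mathcal H}w_H\,r_H(\varphi)\le c\sum_{H\in\mathcal H}w_H\,r_H^*.$$

For two-way decisions a bound is classical. Treating one posterior draw as the truth is coherent and at most doubles each error probability, by the calculation of Cover and Hart (1967). In Example 1.2, however, this rule can multiply the Bayes risk by $1/(2\alpha)$.

This paper finds the exact worst-case price for three-way tests. Section 2 introduces coherent tests based on several posterior draws. Section 3 proves that they give the best possible guarantee under EC losses, and computes this guarantee for symmetric losses. Section 4 shows that the worst case already occurs in pairwise comparisons, and answers the question of Reimann et al. (2022) for pairwise clustering and multi-label classification. Proofs are in the Appendix.

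## 2. Coherent tests based on posterior draws

Coherent tests are conveniently described by regions of the parameter space.

**Definition 2.1 (Region-based test).** The test based on a nonempty $R\subseteq\Theta$ accepts the hypotheses that contain $R$, rejects those disjoint from $R$, and is undecided about the others.

**Lemma 2.2 (Esteves et al., 2016).** *Every region-based test is coherent. On a finite field of hypotheses, every coherent test agrees with the test based on some nonempty member of that field.*

The weights in Definition 1.4 can be removed by allowing randomization. A *randomized coherent test* is a random test whose realizations are all coherent. The symbols $\Pr$ and $\mathbf E$ refer to this randomization.

**Definition 2.3 ($c$-Bayes test).** A randomized test is $c$-Bayes for $\mathcal H$ if $\mathbf E\,r_H(\varphi)\le c\,r^*_H$ for every $H\in\mathcal H$.

For $c=1$, this is the hypothesis-by-hypothesis optimality studied by Reimann et al. (2022).

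**Lemma 2.4.** *Let $c\ge 1$. A problem has price at most $c$ if and only if it admits a $c$-Bayes randomized coherent test.*

The following procedure does not need to know which hypotheses will be tested.

**Definition 2.5 (Sampling test).** Let $N$ be a random positive integer. The sampling test of size $N$ draws $\theta_1,\dots,\theta_N$ independently from $P$ and uses the region $R=\{\theta_1,\dots,\theta_N\}$.

The sampling test decides about $H$ exactly when the draws agree about $H$. Given $N=m$, its expected risk on a hypothesis of probability $q$ is
$$\rho_m^\lambda(q)=q^m\ell^\lambda(0,q)+(1-q)^m\ell^\lambda(1,q)+\big(1-q^m-(1-q)^m\big)\ell^\lambda(\tfrac12,q).\tag{1}$$
For a single hypothesis, this is the large-sample form of the unanimous nearest neighbor rule of Hellman (1970). The next section shows that unanimity becomes optimal once many hypotheses must be tested coherently.

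## 3. The price of coherence under error-wise constant losses

For a nonempty set of tables, $\Lambda$, define
$$\kappa(\Lambda)=\inf_N\ \sup_{\lambda\in\Lambda}\ \sup_{0<q<1}\ \frac{\mathbf E\,\rho_N^\lambda(q)}{\rho_*^\lambda(q)},\tag{2}$$
where the infimum is over the distributions of $N$ on the positive integers. This expression involves neither a model nor a family of hypotheses.

**Theorem 3.1.** *The supremum of the price over all problems with tables in $\Lambda$ is $\kappa(\Lambda)$. More precisely:*

*(a) If $\kappa(\Lambda)<\infty$, which holds for every finite $\Lambda$, then some $N$ attains (2). The sampling test of this size is $\kappa(\Lambda)$-Bayes for every posterior and every family of hypotheses.*

*(b) For every $c<\kappa(\Lambda)$ and every atomless posterior, there is a problem with this posterior and with tables in $\Lambda$ whose price exceeds $c$. There is also such a problem with a uniform posterior on a finite set.*

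Thus no coherent procedure has a better guarantee than the sampling test, even if it is tailored to the hypotheses and their weights. Moreover, all atomless posteriors have the same worst-case price.

With continuous data, randomization can be avoided if the risk is averaged over the data.

**Corollary 3.2.** *Let $\mathcal H$ be finite, let $L$ be an EC loss with tables in $\Lambda$, and let $\kappa(\Lambda)<\infty$. If the marginal distribution of the data, $X$, is atomless, then there is a nonrandomized coherent test such that*
$$\mathbb E\,[L_H(\varphi_H(X),\theta)]\le\kappa(\Lambda)\,\inf_\psi\mathbb E\,[L_H(\psi(X),\theta)]\qquad\text{for every }H\in\mathcal H .$$
*Here $\mathbb E$ averages over $(\theta,X)$, and $\psi$ ranges over all three-way tests of $H$.*

For the symmetric loss, (2) can be solved. Write $\kappa(\alpha)$ for its value, and let
$$g_m(q)=(q-\alpha)(1-q)^m+(1-q-\alpha)q^m .$$
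Extend $g_m$ to real indices $\mu\ge1$ by linear interpolation, and let $M_\alpha(\mu)=\max_{\alpha\le q\le1/2}g_\mu(q)$.

**Theorem 3.3.** *Let $\mu_\alpha$ be the smallest $\mu\ge2$ such that $M_\alpha(\mu)\le\alpha^2\mu$. Then*
$$\kappa(\alpha)=1+\alpha\mu_\alpha,$$
*and an optimal $N$ takes values in $\{\lfloor\mu_\alpha\rfloor,\lceil\mu_\alpha\rceil\}$ and has mean $\mu_\alpha$. Furthermore:*

*(a) $\kappa(\alpha)<2$ for every $\alpha$, and $\kappa(\alpha)=1+2\alpha$ for $\alpha\ge\frac14$.*

*(b) If $\alpha\le\frac1{10}$, the sampling test with $\lfloor 1/(2\alpha)\rfloor$ draws is $\frac32$-Bayes.*

*(c) As $\alpha\to0$, $\kappa(\alpha)$ converges to $\kappa_0=1.4776\ldots$, the solution in $(1,\infty)$ of*
$$(\kappa_0-1)^2e^{\kappa_0}=1 .$$

Numerical evaluation of the formula gives the following rounded values.

| $\alpha$ | 0.25 | 0.10 | 0.05 | 0.01 |
|---|---|---|---|---|
| mean number of draws, $\mu_\alpha$ | 2 | 4.47 | 9.12 | 47.33 |
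| price, $\kappa(\alpha)$ | 1.500 | 1.447 | 1.456 | 1.473 |

The standard coherent procedure is the Generalized Full Bayesian Significance Test (GFBST; Stern et al., 2017), which is based on a highest posterior density set. The next example shows that it has no comparable guarantee under the EC loss.

**Example 3.4.** Let $\Theta=\{0,\dots,n\}$, with $P(0)=2/(n+2)$ and the remaining mass spread evenly. Every nonempty highest posterior density set contains $0$. Hence no choice of threshold makes the GFBST reject $\{0\}$. For large $n$, its risk on this hypothesis is at least $\alpha(n+2)/2$ times the Bayes risk.

Other credible regions fail as well. Let $P$ be atomless and let $R$, possibly random, have posterior probability at least $\gamma>0$. Divide $\Theta$ into $n>1/\alpha$ equally probable cells. The Bayes risks of the cells add up to $1$. Since $R$ meets at least $\gamma n$ cells, the risks of the test based on $R$ add up to at least $\alpha\gamma n$.

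## 4. Pairwise comparisons, clustering and classification

The lower bound in Theorem 3.1 uses all subsets of certain sizes as hypotheses. Applications involve much more structured families, so one might expect a smaller price there. This section examines three such families.

In a *pairwise comparison problem*, $\Theta$ consists of the vectors $(\theta_v)_{v\in V}$ with distinct real entries, where $V$ is a finite set of treatments. The hypotheses are $H_{uv}=\{\theta_u<\theta_v\}$, for $u\ne v$. A coherent test reports a partial order of the treatments, as in ranking with abstention (Cheng et al., 2010).

**Theorem 4.1.** *For every $\Lambda$, the supremum of the price over pairwise comparison problems with tables in $\Lambda$ is $\kappa(\Lambda)$.*

Requiring directional conclusions to form a partial order is therefore as costly as requiring coherence over a whole $\sigma$-field. The last step of the proof is the oligarchy argument of Gibbard (1969) and Weymark (1984). That argument, like its probabilistic relatives (Barberá and Sonnenschein, 1978; Pattanaik and Peleg, 1986), assumes independence of irrelevant alternatives. No such axiom is available here, and the needed independence is obtained from Ramsey's theorem.

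In a *clustering problem*, $\Theta$ is the set of partitions of a finite set $V$, and $H_{uv}$ states that $u$ and $v$ are in the same cluster. Each pair is declared together, declared apart, or left undecided. This gives a three-way version of the loss of Binder (1978).

**Theorem 4.2.** *For every $\alpha\in(0,\frac12)$, the supremum of the price over clustering problems with the symmetric loss of level $\alpha$ is $\kappa(\alpha)$.*

The proof adapts the Fourier argument that O'Donnell et al. (2014) use for locality-sensitive hashing.

Finally, consider multi-label classification with abstention (Nguyen and Hüllermeier, 2019). Here the price depends on the kind of constraint that links the labels.

**Definition 4.3 (Constrained labels).** Let $\Gamma$ be a set of relations on $\{0,1\}$. A $\Gamma$-model has a finite set of labels, $V$, and finitely many constraints $(\theta_{v_1},\dots,\theta_{v_k})\in Q$, with $Q\in\Gamma$. Its parameter space is the set $\Theta\subseteq\{0,1\}^V$ of solutions, assumed nonempty, and its hypotheses are $\{\theta_v=1\}$, for $v\in V$.

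A *literal* is a statement $\theta_v=0$ or $\theta_v=1$. A *conflict* is a minimal set of literals that no element of $\Theta$ satisfies. Let $h$ be the supremum of the sizes of conflicts in $\Gamma$-models. Let $\kappa_\Gamma(\alpha)$ be the supremum of the price over $\Gamma$-models and posteriors, under the symmetric loss of level $\alpha$.

**Theorem 4.4.**

*(a) If $h\le2$, then $\kappa_\Gamma(\alpha)=1$ for every $\alpha$.*

*(b) If $3\le h<\infty$ and $\alpha\le\frac14$, then*
$$\frac87\le\kappa_\Gamma(\alpha)\le\kappa(\alpha)-\frac{(\kappa(\alpha)-1)^2}{2h^2}.$$

*(c) If $h=\infty$, then $\kappa_\Gamma(\alpha)\to\kappa_0$ as $\alpha\to0$.*

Part (a) is essentially the closure criterion for quota rules of Dietrich and List (2007), and is included to complete the classification. Together, the three parts show that the limiting price is $\kappa_0$ exactly when conflicts have unbounded size.

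**Example 4.5.** Label hierarchies and pairwise exclusions have $h\le2$, so coherence is free. Constraints of the form "at least one of these three labels is present" have $h=3$. Rules of the form "$u$ and $v$ together imply $w$" can be chained into arbitrarily large conflicts, so they incur the full limiting price.

## 5. Final remarks

Under an EC loss, coherence and Bayesian optimality cannot always be had together. The results above measure the gap between them exactly. For symmetric losses at levels up to $0.1$, coherence never requires more than 50% of additional risk, and a test based on about $1/(2\alpha)$ posterior draws achieves this. The worst case is already present in pairwise comparisons and in clustering.

The guarantee concerns hypotheses chosen independently of the draws, and it does not control the probability of making at least one error. Example 3.4 shows that, for atomless posteriors, the usual way of obtaining such control through a credible region is incompatible with a bounded risk ratio. Also, the price is a worst case over weights, and the constructions in Section 4 use very many objects. The price for a given number of treatments, or for equally weighted pairs, is not determined here.

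## References

Barberá, S. and Sonnenschein, H. (1978). Preference aggregation with randomized social orderings. *Journal of Economic Theory* 18, 244–254.

Binder, D. A. (1978). Bayesian cluster analysis. *Biometrika* 65, 31–38.

Cheng, W., Rademaker, M., De Baets, B. and Hüllermeier, E. (2010). Predicting partial orders: ranking with abstention. In *ECML PKDD 2010*, 215–230.

Chow, C. K. (1970). On optimum recognition error and reject tradeoff. *IEEE Transactions on Information Theory* 16, 41–46.

Cover, T. M. and Hart, P. E. (1967). Nearest neighbor pattern classification. *IEEE Transactions on Information Theory* 13, 21–27.

Dietrich, F. and List, C. (2007). Judgment aggregation by quota rules: majority voting generalized. *Journal of Theoretical Politics* 19, 391–424.

Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951). Relations among certain ranges of vector measures. *Pacific Journal of Mathematics* 1, 59–74.

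Easwaran, K. (2016). Dr. Truthlove or: how I learned to stop worrying and love Bayesian probabilities. *Noûs* 50, 816–853.

Esteves, L. G., Izbicki, R., Stern, J. M. and Stern, R. B. (2016). The logical consistency of simultaneous agnostic hypothesis tests. *Entropy* 18, 256.

Gabriel, K. R. (1969). Simultaneous test procedures: some theory of multiple comparisons. *Annals of Mathematical Statistics* 40, 224–250.

Gibbard, A. (1969). Intransitive social indifference and the Arrow dilemma. Manuscript, published in *Review of Economic Design* 18 (2014), 3–10.

Graham, R. L., Rothschild, B. L. and Spencer, J. H. (1990). *Ramsey Theory*, 2nd edition. Wiley.

Hellman, M. E. (1970). The nearest neighbor classification rule with a reject option. *IEEE Transactions on Systems Science and Cybernetics* 6, 179–185.

Izbicki, R. and Esteves, L. G. (2015). Logical consistency in simultaneous statistical test procedures. *Logic Journal of the IGPL* 23, 732–758.

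Kaiser, H. F. (1960). Directional statistical decisions. *Psychological Review* 67, 160–167.

Kyburg, H. E. (1961). *Probability and the Logic of Rational Belief*. Wesleyan University Press.

Lehmann, E. L. (1957). A theory of some multiple decision problems, I. *Annals of Mathematical Statistics* 28, 1–25.

Leitgeb, H. (2014). The stability theory of belief. *Philosophical Review* 123, 131–171.

Lin, H. and Kelly, K. T. (2012). A geo-logical solution to the lottery paradox, with applications to conditional logic. *Synthese* 186, 531–575.

Nguyen, V.-L. and Hüllermeier, E. (2019). Reliable multi-label classification: prediction with partial abstention. arXiv:1904.09235.

O'Donnell, R., Wu, Y. and Zhou, Y. (2014). Optimal lower bounds for locality-sensitive hashing (except when q is tiny). *ACM Transactions on Computation Theory* 6, article 5.

Pattanaik, P. K. and Peleg, B. (1986). Distribution of power under stochastic social choice rules. *Econometrica* 54, 909–922.

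Reimann, B. F., Izbicki, R., Stern, J. M., Stern, R. B. and Esteves, L. G. (2022). Logical coherence in Bayesian simultaneous three-way hypothesis tests. arXiv:2204.01495.

Stern, J. M., Izbicki, R., Esteves, L. G. and Stern, R. B. (2017). Logically-consistent hypothesis testing and the hexagon of oppositions. *Logic Journal of the IGPL* 25, 741–757.

Weymark, J. A. (1984). Arrow's theorem with social quasi-orderings. *Public Choice* 42, 235–246.

Yao, Y. (2010). Three-way decisions with probabilistic rough sets. *Information Sciences* 180, 341–353.

## A. Proofs

Write $[n]=\{1,\dots,n\}$. One fact is used repeatedly: a $c$-Bayes test almost surely accepts each tested hypothesis of probability $1$ and rejects each one of probability $0$. Indeed, the Bayes risk is then zero, and the other decisions have positive risk.

**Proof of Lemma 2.2.** The first claim is immediate from the definitions. For the second, let $R$ be the intersection of the accepted members of the field. It is accepted, by propriety and consonance. It is nonempty, because $\emptyset$ is rejected. By monotonicity, a member $H$ is accepted if and only if $R\subseteq H$. By invertibility, it is rejected if and only if $R\subseteq H^c$. ∎

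**Proof of Lemma 2.4.** Coherent tests produce finitely many decision vectors on $\mathcal H$. Consider the finite game in which one player picks such a vector, the other picks $H\in\mathcal H$, and the first pays $r_H(\varphi)-c\,r_H^*$. By von Neumann's minimax theorem, both conditions say that the value of this game is at most zero. ∎

Let $\mathcal M$ be the set of distributions on the compact space $\{1,2,\dots,\infty\}$. It is compact in the weak topology. Set $\rho^\lambda_\infty(q)=\ell^\lambda(\frac12,q)$. For $0<q<1$, the function $m\mapsto\rho_m^\lambda(q)$ is continuous, so $\mathbf E\rho_N^\lambda(q)$ is continuous on $\mathcal M$.

**Lemma A.1.** *If the distribution of $N$ ranges over $\mathcal M$, the infimum in (2) is unchanged and is attained. If $\kappa(\Lambda)<\infty$, a minimizing $N$ is almost surely finite.*

*Proof.* The supremum in (2) is lower semicontinuous on $\mathcal M$, so it has a minimum. If $\Pr(N=\infty)>0$, this supremum is infinite, because $\rho^\lambda_\infty(q)\to\lambda_{BN}>0$ and $\rho_*^\lambda(q)\to0$ as $q\to0$. ∎

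The proportion of $k$-subsets of $[n]$ that contain a given $m$-subset is
$$f_{n,k}(m)=\prod_{i=0}^{m-1}\frac{\max(k-i,0)}{n-i},$$
and the proportion disjoint from it is $f_{n,n-k}(m)$. Fix a rational $q\in(0,1)$, and let $n\to\infty$ with $nq$ an integer. Then $0\le f_{n,nq}(m)\le q^m$, and $f_{n,nq}(m)\to q^m$ for each $m$. Hence
$$\max_{0\le m\le n}|f_{n,nq}(m)-q^m|\to0.\tag{3}$$

**Lemma A.2.** *Let $c<\kappa(\Lambda)$. There are $n$ and tables $\lambda^S\in\Lambda$, for $S\subseteq[n]$, with the following property. Under the uniform posterior on $[n]$, no test based on a random nonempty $R\subseteq[n]$ is $c$-Bayes for all subsets of $[n]$.*

*Proof.* By Lemma A.1, the open sets $\{\mathbf E\rho_N^\lambda(q)>c\rho_*^\lambda(q)\}$, indexed by $(\lambda,q)$, cover $\mathcal M$. Choose a finite subcover, indexed by $(\lambda_j,q_j)$. By compactness,
$$\delta:=\min_{\mathcal M}\ \max_j\ \big[\mathbf E\rho_N^{\lambda_j}(q_j)-c\rho_*^{\lambda_j}(q_j)\big]>0 .$$
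The functions $\rho_m^{\lambda_j}$, for $1\le m\le\infty$, are equicontinuous on compact subsets of $(0,1)$. Thus $\delta$ remains positive when the $q_j$ are moved slightly, and they can be taken distinct and rational.

Choose $n$ so that every $nq_j$ is an integer. Give the table $\lambda_j$ to the sets of size $nq_j$, and any table in $\Lambda$ to the other sets. If $n$ is large, (1) and (3) show that, for every nonempty $R$ and every $j$, the average risk over the sets of size $nq_j$ is within $\delta/2$ of $\rho^{\lambda_j}_{|R|}(q_j)$. For a random $R$, apply the definition of $\delta$ to $N=|R|$. For some $j$, the expected average risk exceeds $c\rho_*^{\lambda_j}(q_j)$. ∎

**Proof of Theorem 3.1.** (a) One has $\rho_1^\lambda(q)=(\lambda_{PN}+\lambda_{NP})q(1-q)$ and $\rho^\lambda_*(q)\ge\min(\lambda_{BP},\lambda_{BN})\,q(1-q)$. Hence $\kappa(\Lambda)<\infty$ for finite $\Lambda$.

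Take $N$ from Lemma A.1. By (1) and (2), the sampling test satisfies the required bound on each hypothesis with probability in $(0,1)$. On the other hypotheses its risk is almost surely zero. By Lemmas 2.2 and 2.4, every price is at most $\kappa(\Lambda)$.

(b) By Lemmas 2.2 and 2.4, the problem in Lemma A.2 has price above $c$. An atomless posterior admits a partition into $n$ equally probable cells, and the unions of these cells reproduce the same problem. ∎

**Proof of Corollary 3.2.** The theorem of Dvoretzky et al. (1951) states the following. If $\nu_1,\dots,\nu_p$ are finite atomless measures and $\eta_1,\dots,\eta_s$ are nonnegative measurable functions with sum $1$, then there is a measurable partition $B_1,\dots,B_s$ with $\nu_i(B_j)=\int\eta_j\,d\nu_i$ for all $i,j$.

Let $F_1,\dots,F_p$ be the atoms of the field generated by $\mathcal H$, and let $R_1,\dots,R_s$ be its nonempty members. Let $\nu_i(B)$ be the probability that $\theta\in F_i$ and $X\in B$. These measures are atomless, since they are dominated by the distribution of $X$. Let $\eta_j(x)$ be the probability that the atoms hit by the optimal sampling test, given $x$, have union $R_j$.

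Use the region $R_j$ when $x\in B_j$. The decisions on $\mathcal H$ and the atom containing $\theta$ then have the same joint distribution as under the sampling test. The claim follows by integrating Theorem 3.1(a) over $x$. ∎

**Proof of Theorem 3.3.** Here $\rho_m=\alpha+g_m$, and by symmetry it suffices to consider $q\le\frac12$. For $0<q\le\alpha$, the relative excess risk is
$$e_m(q):=\frac{\rho_m(q)}q-1=(\alpha-q)\frac{1-(1-q)^m}{q}+(1-q-\alpha)q^{m-1}\ge0 .$$
For $m\ge2$,
$$e_m(q)\le m(\alpha-q)+q\le m\left(\alpha-\frac q2\right),\tag{4}$$
and $e_m(q)\to m\alpha$ as $q\to0$. Also, $e_1(q)\to1>2\alpha$.

Given $N$, let $\mu=\mathbf E\max(N,2)$. By Fatou's lemma, $\sup_{q\le\alpha}\mathbf E\,e_N(q)\ge\alpha\mu$, so one can assume $\mu<\infty$. For $\alpha\le q\le\frac12$, the relative excess risk is $g_m(q)/\alpha$. This is nonincreasing and convex in $m$, so Jensen's inequality gives $\mathbf E\,g_N(q)\ge g_\mu(q)$. The worst ratio for $N$ is therefore at least
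$$1+\max\{\alpha\mu,\ M_\alpha(\mu)/\alpha\}.\tag{5}$$
By (4), equality holds when $N$ has mean $\mu\ge2$ and takes values in $\{\lfloor\mu\rfloor,\lceil\mu\rceil\}$. In (5), the first term is increasing, and the second is continuous and nonincreasing. Thus the minimum over $\mu\ge2$ is $1+\alpha\mu_\alpha$.

The remaining claims use the identity
$$A_m:=\max_{\alpha\le q\le1}(q-\alpha)(1-q)^m=\frac{(1-\alpha)^{m+1}}{m+1}\left(1+\frac1m\right)^{-m},\tag{6}$$
where the maximum is attained at $q=(1+m\alpha)/(m+1)$.

(a) Since $g_2(q)=(1+2\alpha)q(1-q)-\alpha$, one has $M_\alpha(2)=(1-2\alpha)/4$. This is at most $2\alpha^2$ when $\alpha\ge\frac14$, and then $\mu_\alpha=2$.

If $\alpha<\frac14$, let $m=\lceil1/\alpha\rceil-1$, so that $\frac34<m\alpha<1\le(m+1)\alpha$. By (6),
$$M_\alpha(m)\le2A_m\le\frac{1}{e(m+1)}\le\frac\alpha e<\alpha^2m .$$
Hence $\mu_\alpha\le m$ and $\kappa(\alpha)<2$.

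(b) Let $m=\lfloor1/(2\alpha)\rfloor\ge5$. Then $m\alpha\le\frac12$ and $\alpha>1/(2m+2)$. Put $t_m(q)=\big((m+1)q-\frac12\big)(1-q)^m$, so that $(m+1)g_m(q)\le t_m(q)+t_m(1-q)$. It suffices to bound this sum by $\frac14$ on $[0,\frac12]$. Indeed, this gives $M_\alpha(m)<\alpha/2$, and then (5) is at most $\frac32$.

If $q\le\frac14$, then (6), with $1/(2m+2)$ in place of $\alpha$, gives $t_m(q)\le e^{-1/2}(6/5)^{-5}<0.244$. Also, $t_m(1-q)\le(m+1)4^{-m}<0.006$.

On $[\frac14,\frac34]$, one has $t_{m+1}(q)/t_m(q)\le(1+q)(1-q)<1$, so only $m=5$ remains. With $u=q(1-q)\in[\frac3{16},\frac14]$,
$$t_5(q)+t_5(1-q)=12u^3-\tfrac{53}2u^2+\tfrac{17}2u-\tfrac12 .$$
This polynomial decreases on that interval, and its value at $u=\frac3{16}$ is $\frac{247}{1024}<\frac14$.

(c) Let $\alpha\to0$, and take integers $m$ with $m\alpha\to y>0$. Eventually $A_m\le M_\alpha(m)\le A_m+2^{-m}$, so $M_\alpha(m)/\alpha\to e^{-1-y}/y$. This limit is below $y$ if $y>\kappa_0-1$, and above $y$ if $y<\kappa_0-1$. Eventually $\mu_\alpha\le m$ in the first case and $\mu_\alpha>m$ in the second. Hence $\alpha\mu_\alpha\to\kappa_0-1$. ∎

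The next proof uses the product Ramsey theorem (Graham et al., 1990, Chapter 5): for all $n$ and $r$ there is $K$ such that, for every coloring of $\binom{[K]}2^n$ with $r$ colors, there are three-element sets $B_1,\dots,B_n\subseteq[K]$ for which $\prod_i\binom{B_i}2$ is monochromatic.

**Proof of Theorem 4.1.** The upper bound follows from Theorem 3.1. Suppose that every pairwise comparison problem has price at most $c<\kappa(\Lambda)$. Take $n$ and the tables $\lambda^S$ from Lemma A.2.

*Construction.* Let $V=[K]^n$. For $i\in[n]$, let $\theta^i$ rank $V$ by the $i$-th coordinate, breaking ties lexicographically. Let $P$ give mass $1/n$ to each $\theta^i$.

Call $(u,v)$ *generic* if $u_i\ne v_i$ for all $i$, and define its *pattern* as $S=\{i:u_i<v_i\}$. For such a pair, $P(H_{uv})=|S|/n$. Give $H_{uv}$ the table $\lambda^S$, and give the other pairs any table in $\Lambda$.

Take a $c$-Bayes randomized coherent test, and write $u\prec v$ when it accepts $H_{uv}$. By coherence, $\prec$ is a strict partial order, and $H_{uv}$ is rejected exactly when $v\prec u$. If $u\ne v$ and $u\le v$ coordinatewise, then $P(H_{uv})=1$, so $u\prec v$ almost surely.

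*Equalizing the probabilities.* An element $(e_1,\dots,e_n)$ of $\binom{[K]}2^n$ and a pattern $S$ determine one generic pair with $\{u_i,v_i\}=e_i$ for all $i$. For a positive integer $j$, color the element by the $2^n$ numbers $\lfloor j\Pr(u\prec v)\rfloor$, one for each pattern. The number of colors does not depend on $K$. For large $K$, the Ramsey theorem gives a subgrid $\prod_iB_i$ on which generic pairs with the same pattern have acceptance probabilities within $1/j$ of each other.

Identify this subgrid with $[3]^n$, preserving the order in each coordinate. There are finitely many partial orders on $[3]^n$, so the distributions of $\prec$ converge along a subsequence as $j\to\infty$. The limit is a random strict partial order on $[3]^n$ such that:

1. It extends the coordinatewise order.
2. For generic pairs, $\Pr(u\prec v)$ depends only on the pattern.
3. For a generic pair with pattern $S$, accepting when $u\prec v$, rejecting when $v\prec u$, and otherwise remaining undecided has expected risk at most $c\rho_*^{\lambda^S}(|S|/n)$.

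*Equalizing the decisions.* Consider two generic pairs with the same pattern that differ in just one of their $2n$ entries. By property 1 and transitivity, one of their acceptance events contains the other. By property 2, the two events almost surely coincide.

Any two generic pairs with the same pattern are connected by such changes. This is because, in each coordinate, the possible entries form the chain $(1,2),(1,3),(2,3)$ or the chain $(2,1),(3,1),(3,2)$. Hence there is a random family $\mathcal D$ of subsets of $[n]$ such that, almost surely, a generic pair satisfies $u\prec v$ exactly when its pattern is in $\mathcal D$. By property 1, $[n]\in\mathcal D$ and $\emptyset\notin\mathcal D$.

*Extracting a region.* Let $S,T\in\mathcal D$ and $S\cap T\subseteq U\subseteq S\cup T$. For each $i$, choose a permutation $(u_i,v_i,z_i)$ of $(1,2,3)$ as follows. Use $(1,2,3)$ on $S\cap T$ and $(3,2,1)$ outside $S\cup T$. Set $v_i=3$ on $S\setminus T$ and $v_i=1$ on $T\setminus S$, and in these two cases let $u_i<z_i$ exactly when $i\in U$.

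The pairs $(u,v)$, $(v,z)$ and $(u,z)$ have patterns $S$, $T$ and $U$. By transitivity, $U\in\mathcal D$. Taking $U=S\cap T$ shows that $\mathcal D$ is closed under intersections, and taking $T=[n]$ shows that it is closed under supersets. Hence $\mathcal D=\{S:R\subseteq S\}$ for a random nonempty $R$.

Reversing a pair complements its pattern. Therefore the rule in property 3 is the test of $S$ based on $R$. This test is $c$-Bayes for all $S$, which contradicts Lemma A.2. ∎

**Proof of Theorem 4.2.** Again only the lower bound is needed. Suppose that every clustering problem has price at most $c<\kappa(\alpha)$, and take $n$ from Lemma A.2.

Let $V=\mathbb Z_K^n$, with $K\ge2$. Let $\theta^i$ group the points by their $i$-th coordinate, and give each $\theta^i$ mass $1/n$. If the *agreement set* $\{i:u_i=v_i\}$ of a pair is $T$, then $P(H_{uv})=|T|/n$. Pairs with $u=v$ are allowed, with $H_{uu}=\Theta$.

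Take a $c$-Bayes randomized coherent test, and write $u\sim v$ when it accepts $H_{uv}$. By coherence, $\sim$ is an equivalence relation. Let $a_K(T)$ and $b_K(T)$ be the probabilities of acceptance and rejection for a uniformly chosen pair with agreement set $T$. With $q=|T|/n$,
$$\alpha+a_K(T)(1-q-\alpha)+b_K(T)(q-\alpha)\le c\rho_*(q).\tag{7}$$
Pairs with an empty agreement set are almost surely rejected. In particular, $a_K(\emptyset)=0$.

*Rejections.* Given a uniform pair $(u,v)$ with agreement set $T$, obtain $z$ from $v$ by changing each coordinate in $T$ to a uniformly chosen different value. Then $(v,z)$ is uniform among pairs with agreement set $T^c$. Also, $u$ and $z$ agree nowhere, so $H_{uz}$ is almost surely rejected. Since $H_{vz}\cap H_{uz}^c\subseteq H_{uv}^c$, accepting $H_{vz}$ forces the rejection of $H_{uv}$. Hence
$$b_K(T)\ge a_K(T^c).\tag{8}$$

*Acceptances.* For each class $C$ of $\sim$, let $\widehat{\mathbb I}_C(\xi)$ be the Fourier coefficients of its indicator under the uniform distribution on $\mathbb Z_K^n$. Define
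$$W_K(S)=\mathbf E\sum_C\ \sum_{\xi:\ \{i:\xi_i\ne0\}=S}|\widehat{\mathbb I}_C(\xi)|^2 .$$
By Parseval's identity, $W_K$ is a probability distribution on the subsets of $[n]$.

Let $u$ be uniform, and obtain $v$ by independently redrawing the coordinates outside $T$. Let $\Pi_T$ be the operator that averages over those coordinates. It is the orthogonal projection onto the characters supported in $T$. Hence
$$\Pr(u\sim v)=\mathbf E\sum_C\langle\mathbb I_C,\Pi_T\mathbb I_C\rangle=\sum_{S\subseteq T}W_K(S).$$
With probability at least $1-n/K$, all redrawn coordinates change. Conditionally on this event, $(u,v)$ is uniform among pairs with agreement set $T$. Therefore $a_K(T)$ is within $n/K$ of the last sum.

*Extracting a region.* Let $K\to\infty$ along a subsequence on which $a_K$, $b_K$ and $W_K$ converge to $a$, $b$ and $W$. Let $R$ have distribution $W$. Then $a(T)=\Pr(R\subseteq T)$, so $R$ is almost surely nonempty. By (8), $b(T)\ge\Pr(R\cap T=\emptyset)$.

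If $q\ge\frac12$, the coefficient of $b_K(T)$ in (7) is positive. Hence the test based on $R$ has expected risk at most $c\rho_*(q)$ on $T$. Under the symmetric loss, $T$ and $T^c$ have the same risk and the same Bayes risk. The bound therefore holds for all $T$, which contradicts Lemma A.2. ∎

**Proof of Theorem 4.4.** By invertibility and symmetry of the loss, testing a label is equivalent to testing either of its literals.

Suppose first that all conflicts have size at most $d$, where $2\le d<\infty$, and let $0<t\le1/d$. Let $\mathcal A_t$ be the set of literals that fail with probability less than $t$, and let $R_t$ be the set of $\theta\in\Theta$ that satisfy all of them. The failure probabilities of the members of a conflict add up to at least $1$. Hence $\mathcal A_t$ contains no conflict, and $R_t\ne\emptyset$.

If a literal $A$ holds throughout $R_t$, then $\mathcal A_t\cup\{\neg A\}$ contains a conflict, which must include $\neg A$. Thus $A$ follows from at most $d-1$ members of $\mathcal A_t$. Consequently, the test based on $R_t$ accepts every literal with failure probability below $t$, and accepts only literals with failure probability below $(d-1)t$.

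**(a)** Take $d=2$ and $t=\alpha$. The test based on $R_\alpha$ is Bayes for every label.

**(b)** *Upper bound.* Take $d=h$ and $t=\alpha/h$. For a given label, let $q$ be the smaller of the probabilities of its two literals. The test based on $R_t$ is Bayes unless $q\in[\alpha/h,\alpha)$. In that range it is either Bayes or undecided, so its relative excess risk is at most $h-1$.

Put $y=\kappa(\alpha)-1\in(0,1)$. The optimal sampling test has relative excess risk at most $y$ everywhere. By (4), this improves to $y(1-\frac1{2h})$ on $[\alpha/h,\alpha)$.

Use $R_t$ with probability $\varepsilon=y/(2h^2)$, and the sampling test otherwise. Since $\varepsilon\le1/h$, one has $\varepsilon(h-1)\le(1-\varepsilon)y/(2h)$. Thus the mixture has relative excess risk at most $(1-\varepsilon)y$ for every label. Lemma 2.4 gives the bound.

*Lower bound.* Take a conflict $A_1,\dots,A_s$ with $s\ge3$. Its literals concern distinct labels. By minimality, for each $j$ some $\theta^j\in\Theta$ violates $A_j$ and satisfies the other members. Give $\theta^1,\theta^2,\theta^3$ the masses $2\alpha/3$, $2\alpha/3$ and $1-4\alpha/3$. Give weight $1$ to these $s$ labels and weight $0$ to the others.

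The total Bayes risk is $7\alpha/3$. A coherent test either fails to accept some $A_j$ with $j\ne3$, or rejects $A_3$. Each possibility adds at least $\alpha/3$ to the risk. Hence the price is at least $8/7$.

**(c)** Since $\kappa_\Gamma(\alpha)\le\kappa(\alpha)$, only a lower bound is needed. Let $c=\kappa_\Gamma(\alpha)$. Fix a rational $q\in(\alpha,\frac12]$, and take $n>1/\alpha$ such that $k=nq$ is an integer. Choose a $\Gamma$-model with a conflict of size at least $2k+1$. Some $k$ of its literals, $A_1,\dots,A_k$, assign the same value $b$ to their labels. Let $A_0$ be another member of the conflict.

Build a new $\Gamma$-model from labels $v_1,\dots,v_n$ and one copy of the chosen model for each $k$-subset $T\subseteq[n]$. In copy $T$, identify the labels of $A_1,\dots,A_k$ with the labels $v_j$, $j\in T$, and let all other labels be new. Write $B_j$ for the literal $\theta_{v_j}=b$, and $A_0^T$ for the copy of $A_0$.

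For $i\in[n]$, define a solution $\theta^i$ copy by copy. If $i\in T$, use a solution that violates only the member of the conflict identified with $B_i$. If $i\notin T$, use one that violates only the member $A_0^T$. These choices agree on the shared labels, because $B_j$ is false exactly when $j=i$.

Give each $\theta^i$ mass $1/n$. Then $B_j$ fails with probability $1/n$, the literal $A_0^T$ holds with probability $q$, and the other members of the copied conflicts have probability $1$.

Take a $c$-Bayes randomized coherent test, and let $J=\{j:B_j\text{ is not accepted}\}$. Adding the risk bounds for $B_1,\dots,B_n$ gives
$$\mathbf E|J|\le\frac{c-1}{\alpha-1/n}.$$
If $J\cap T=\emptyset$, the test almost surely accepts every member of the conflict in copy $T$ other than $A_0^T$, and hence rejects $A_0^T$. This has risk $q$, while every decision about $A_0^T$ has risk at least $\alpha$. Averaging over $T$ gives
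$$(q-\alpha)\,\mathbf E f_{n,n-k}(|J|)\le\alpha(c-1).$$
Apply (3) and Jensen's inequality, and let $n\to\infty$. This yields
$$(q-\alpha)(1-q)^{(c-1)/\alpha}\le\alpha(c-1).$$
By continuity, the inequality holds for every real $q\in(\alpha,\frac12]$.

Finally, let $y=\liminf_{\alpha\to0}(\kappa_\Gamma(\alpha)-1)$. Put $q=\tau\alpha$ and pass to the limit along a sequence that attains $y$. Then $(\tau-1)e^{-\tau y}\le y$ for every $\tau>1$. Hence $y>0$, and the choice $\tau=1+1/y$ gives $y^2e^{1+y}\ge1$. Therefore $y\ge\kappa_0-1$, and Theorem 3.3(c) completes the proof. ∎
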